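# The tangential cone condition for reaction law discovery from final time data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the reaction law in a semilinear heat equation from the state at a single time. The convergence theory of Landweber-type methods rests on the tangential cone condition, which Nguyen verified for full data and left open for final time data. We consider smooth Dirichlet problems in dimension $d\le3$, a smooth true law, and the parameter space $H^s(\mathbb R)$ with $s\ge6$. For every observation time and an open dense set of experiments, we prove that the condition holds near the true law if and only if the final state attains every value taken by the solution. If it does, the cone constant is at most proportional to the radius of the ball. If it does not, no finite constant exists on any ball. In the first case, a sequential bi-level iteration with discrepancy stopping converges locally at a Hölder rate on the range of the solution. For a suitable experiment on a small enough domain, it converges from every initial guess in a prescribed ball.

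## 1 Introduction

We consider the reaction-diffusion equation
$$
\dot u-\Delta u+\Pi(u)=\phi\quad\text{in }Q:=(0,T)\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0, \tag{1}
$$
with known $\phi,u_0$ and unknown reaction law $\Pi:\mathbb R\to\mathbb R$. Writing $S(\Pi)=u$ for the parameter-to-state map, final time measurement gives the forward map
$$
G:X\to Y=L^2(\Omega),\qquad G(\Pi)=S(\Pi)|_{t=T}.
$$
The true law is $\Pi_\dagger$, and $u^\dagger=S(\Pi_\dagger)$ is the true state.

Iterative regularization of such problems is usually analyzed under the *tangential cone condition* [3, 4]
$$
\|G(\Pi)-G(\hat\Pi)-G'(\Pi)(\Pi-\hat\Pi)\|_Y\le C_{tc}\|G(\Pi)-G(\hat\Pi)\|_Y,\qquad \Pi,\hat\Pi\in B_R(\Pi_\dagger), \tag{2}
$$
with small $C_{tc}$. This includes the bi-level schemes of Nguyen [1, 2]. The general verification strategy for parabolic problems [5] bounds the linearization error by the difference of the states on all of $Q$, and so requires full observation. In [1, Section 4.3], the condition is obtained in this way for the reaction law. The case of final time data is posed there as an open question, and the outlook of [1] returns to it for infinite-dimensional unknowns under restricted measurements.

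The closest work on final time data is that of Kaltenbacher and Rundell [7]. They evaluate (1) at $t=T$ to obtain a fixed point equation for the law, under the *range condition*
$$
u^\dagger(\overline Q)=u^\dagger(T,\overline\Omega). \tag{3}
$$
Their contraction analysis treats large $T$ and one-dimensional final states without critical points. With the boundary condition in (1), critical points are unavoidable. Moreover, the range of the state changes with $\Pi$, so different points of $B_R(\Pi_\dagger)$ see different parts of the law. Neither a moving range nor these critical points arise in the same way for a space-dependent potential or source, for which we refer to [8, 9, 10].

**Contribution.** We show that (3) decides the question for generic experiments, in the setting specified below.

Firstly, under a nondegenerate form of (3) and injectivity of the linearized problem, (2) holds with $C_{tc}=O(R)$ (Theorem 4). There is no restriction on $T$ or on the sign of $\Pi_\dagger'$. The main difficulty is at the extrema of the final state, where the fixed point operator has a non-compact part. We compute this part and find that it is a strict contraction.

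Secondly, if (3) fails at a nondegenerate level, then (2) fails for every radius and every finite constant (Theorem 5). If the state has a unique maximum at the initial time and strictly decreases there, Landweber steps arbitrarily close to $\Pi_\dagger$ can even move away from it (Corollary 6).

Thirdly, one of these two conclusions holds for every experiment in an open dense set (Theorem 8).

Finally, we deduce local convergence of a sequential bi-level iteration with final time data (Theorem 9), and convergence on a prescribed ball for a suitably scaled experiment (Corollary 10).

Several ideas are borrowed. Evaluation at $t=T$ is used in [7, 9], and generic well-posedness of final time problems appears in [10]. The passage from conditional stability to a cone condition is used in [6]. The model calculation in Lemma 2 is related to the growing ellipsoids of Ham [11]. Lowering the dimension of a null space by perturbation is a standard device in spectral theory [12].

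**Outline.** Section 2 fixes the framework and the assumptions. Section 3 verifies the cone condition, Section 4 disproves it, and Section 5 establishes the generic alternative. Section 6 contains the algorithmic consequences, and Section 7 lists remaining questions.

#### Function spaces and notation

- $\Omega\subset\mathbb R^d$, $d\le3$, is bounded, connected and smooth. We assume $\phi\in C^\infty(\overline Q)$, $u_0\in C^\infty(\overline\Omega)$ and $u_0|_{\partial\Omega}=0$. The diffusion operator is the one used in the experiments of [1].
- $X=H^s(\mathbb R)$ with $s\ge6$, so that $X\hookrightarrow C_b^{5,1/2}(\mathbb R)$. Closed balls in $X$ are written $B_R(\cdot)$. We assume $\Pi_\dagger\in X\cap C^\infty$. Laws such as Fisher's are cut off outside the relevant range.
- $Q'=(T/2,T)\times\Omega$, and $\mathcal H^l$ is the parabolic Hölder space of order $l$ in $x$ and $l/2$ in $t$. The symbols $\nabla$ and $D^2$ refer to $x$.
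- $I(u)=u(\overline Q)$, $I=I(u^\dagger)=[m,M]$, $q^\dagger=\Pi_\dagger'(u^\dagger)$ and $\mathcal L=\partial_t-\Delta+q^\dagger$. Note that $m\le0\le M$.
- $p[u,q,h]$ is the solution of $\dot p-\Delta p+qp=h(u)$ with zero initial and boundary values.

## 2 The final time framework

We use the following facts for $\partial_t-\Delta+q$ with bounded $q$ and zero Dirichlet values.

- **F.1** With zero initial value and source $F$, the solution satisfies $\|p\|_{W_r^{2,1}(Q)}\le C_r\|F\|_\infty$ for all $1<r<\infty$. Thus $p$ and $\nabla p$ obey Hölder bounds on $\overline Q$ [13, Chapter IV].
- **F.2** If $q,F\in\mathcal H^l$ for $t\ge t_1$, with $l>0$ non-integer, then $p\in\mathcal H^{l+2}$ for $t\ge t_2>t_1$, with the corresponding estimate [13, Chapter IV].
- **F.3** A local weak solution $v$ with source $\nabla\cdot F_1+F_0$, where $F_0,F_1$ are bounded, is locally Hölder continuous up to the top and the lateral boundary. The bound depends on $\|v\|_{L^2}$ and the sup norms of $q,F_0,F_1$ [13, Chapter III, §§8, 10]. If $F_1$ is Hölder continuous, then $\nabla v$ is continuous inside $\Omega$, up to the top [14, Chapter IV].
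- **F.4** A solution of the homogeneous equation, or of its adjoint, vanishes identically if it vanishes at one time or on a nonempty open set [15, 16].

The derivative of the forward map is $G'(\Pi)h=-p[u,\Pi'(u),h](T)$, where $u=S(\Pi)$. Differentiating (1) further shows that the first three derivatives of $G$ are bounded on bounded subsets of $X$.

For two laws, set $h=\Pi-\hat\Pi$, $u=S(\Pi)$ and $w=S(\hat\Pi)-u$. Subtracting the equations gives
$$
w=p[u,\hat q,h],\qquad \hat q=\int_0^1\hat\Pi'(u+\lambda w)\,d\lambda. \tag{4}
$$
On bounded subsets of $X$, F.1 and repeated use of F.2 yield
$$
\|w\|_{C(\overline Q)}+\|\nabla w\|_{C(\overline Q)}\le C\|h\|_{C(I(u))},\qquad \|w\|_{\mathcal H^{13/2}(\overline{Q'})}\le C\|h\|_X. \tag{5}
$$

#### Main assumptions

The first two conditions below are a nondegenerate form of (3). The third is qualitative and concerns the true state only.

**Assumption R.**

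- **R.1** If $M>0$, then $u^\dagger$ attains $M$ at a single point of $\overline Q$, of the form $(T,x_+)$. At this point, $\dot u^\dagger>0$ and $D^2u^\dagger$ is negative definite. If $M=0$, then either $u^\dagger\le-\gamma\operatorname{dist}(\cdot,\partial\Omega)$ on $\overline Q$ for some $\gamma>0$, or $u_0\le0$ and $\phi<\Pi_\dagger(0)$ on $\overline Q$. The same holds for $m$ with all signs reversed.
- **R.2** Every $\sigma\in(m,M)$ equals $u^\dagger(T,x)$ for some $x\in\Omega$ with $\nabla u^\dagger(T,x)\ne0$.
- **R.3** The space $\mathcal N=\{h\in C(I):p[u^\dagger,q^\dagger,h](T)=0\}$ is trivial.

R.1 implies $m<M$. If $0$ is an endpoint of $I$, it also gives $\nabla u^\dagger(T)\ne0$ on $\partial\Omega$, using Hopf's lemma in the second alternative.

**Assumption N.** There is a level $\sigma_0\in u^\dagger(\overline Q)\setminus u^\dagger(T,\overline\Omega)$ such that the set
$$
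Z=\{(t,x)\in\overline Q:\ u^\dagger=\sigma_0,\ \nabla u^\dagger=0\}
$$
has the following properties.

- **N.1** $Z$ does not meet $\{t=0\}$, and $\dot u^\dagger\neq0$ on $Z$.
- **N.2** $Z$ is finite, or $\dot u^\dagger$ has one sign on $Z$.

By Sard's theorem, N.1 holds for almost every level.

## 3 The cone condition under the range condition

In this section, R.1 and R.2 are in force. We call $(u,q)$ *admissible* if
$$
u\in C(\overline Q)\cap\mathcal H^{13/2}(\overline{Q'}),\qquad q\in C(\overline Q)\cap C^1(\overline{Q'}),
$$
$u$ vanishes on the lateral boundary, $u\ge0$ in case $m=0$, and $u\le0$ in case $M=0$. Convergence of such pairs refers to these spaces.

Our estimates must be uniform while the range moves. We therefore fix admissible pairs $(u_n,q_n)\to(u^\dagger,q^\dagger)$ and functions $h_n\in C^1(I)$ with $|h_n|\le1$. Finitely many indices are discarded when necessary. Let $\iota_n$ be the increasing affine map of $I$ onto $I(u_n)=[m_n,M_n]$, and set
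$$
\hat h_n=h_n\circ\iota_n^{-1},\qquad p_n=p[u_n,q_n,\hat h_n],\qquad v_n=\dot p_n.
$$
At the final time,
$$
\hat h_n(u_n(T))-v_n(T)=(-\Delta+q_n(T))\,p_n(T). \tag{6}
$$
The right-hand side is determined by the data. The task is to understand $v_n(T)$.

### 3.1 Smoothing effect at regular points

**Lemma 1 (Regular points).** *If $x^*\in\overline\Omega$ and $\nabla u^\dagger(T,x^*)\ne0$, then $v_n$ is bounded in a Hölder norm on a fixed neighborhood of $(T,x^*)$ in $\overline Q$.*

*Proof.* Near this point, $\beta_n=\dot u_n\nabla u_n/|\nabla u_n|^2$ is bounded in $C^1$. Differentiating the equation in time gives, in the weak sense,
$$
\dot v_n-\Delta v_n+q_nv_n=\nabla\cdot\big(\hat h_n(u_n)\beta_n\big)-\hat h_n(u_n)\nabla\cdot\beta_n-\dot q_np_n. \tag{7}
$$
No derivative of $h_n$ remains. By F.1, $v_n$ is bounded in $L^2(Q)$, so F.3 applies. ∎

### 3.2 Contraction effect at extremal points

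Let $M>0$. By R.1, $u_n$ attains $M_n$ at a single point $(T,x_n)$, and $x_n\to x_+$. Put
$$
c=\dot u^\dagger(T,x_+),\qquad A=-\tfrac12D^2u^\dagger(T,x_+),\qquad k(\tau)=\frac{c\exp(-c\tau)}{\det(1+4\tau A)^{1/2}}.
$$
Fix a unit eigenvector $e$ of $A$, with eigenvalue $a>0$. Since $A$ is positive definite,
$$
\int_0^\infty k(\tau)\,d\tau<1. \tag{8}
$$

**Lemma 2 (Extremal points).** *There is a bounded sequence $\ell_n$ with the following property. If $0<\varrho_n\to0$, $y_n=x_n+\varrho_ne$ and $r_n=(M_n-u_n(T,y_n))^{1/2}$, then*
$$
v_n(T,y_n)=\ell_n+\int_0^\infty k(\tau)\,\hat h_n\Big(M_n-\frac{r_n^2}{1+4a\tau}\Big)d\tau+o(1).
$$

*Proof.* Let $\Gamma(\tau,x)$ be the heat kernel of $\mathbb R^d$, extended by zero for $\tau\le0$.

*Step 1. Localization.* Fix a small cylinder $\mathcal C=[T-\delta_0,T]\times\{|y-x_+|\le\delta_0\}$ on which
$$
c/2\le\dot u_n\le2c,\qquad M_n-u_n(t,y)\ge c_0\,(T-t+|y-x_n|^2), \tag{9}
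$$
with $c_0>0$. Let $r_0>0$ be small. Take a smooth cutoff $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and supported in $[0,r_0^2)$. Set
$$
\zeta_n=\chi(M_n-u_n)1_{\mathcal C},\qquad g_n(\varsigma)=\chi(\varsigma)\hat h_n(M_n-\varsigma).
$$
By (9), $\zeta_n$ vanishes near the bottom and sides of $\mathcal C$. On $(0,T)\times\mathbb R^d$,
$$
(\partial_t-\Delta)(\zeta_np_n)=g_n(M_n-u_n)1_{\mathcal C}+\big[p_n(\partial_t-\Delta-q_n)\zeta_n-2\nabla\zeta_n\cdot\nabla p_n\big].
$$
The bracket is bounded in a Hölder norm by F.1. By the Schauder estimate, its contribution to $v_n(T)$ is bounded and equicontinuous near $x_+$, so it can be absorbed in $\ell_n+o(1)$. It remains to study
$$
V_n=\iint_{\mathcal C}\Gamma(T-t,y_n-y)\,\partial_t\big[g_n(M_n-u_n(t,y))\big]\,dy\,dt .
$$

*Step 2. Rescaled level sets.* Extend $\dot u_n$ beyond $T$ by a fixed $C^2$ extension operator, and extend $u_n$ by integration. Define
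$$
\begin{aligned}
U_n(r,\tau,\eta)&=r^{-2}\big(M_n-u_n(T-r^2\tau,x_n+r\eta)\big)\\
&=\tau\int_0^1\dot u_n(T-\lambda r^2\tau,x_n+r\eta)\,d\lambda-\int_0^1(1-\lambda)\,\eta\cdot D^2u_n(T,x_n+\lambda r\eta)\eta\,d\lambda .
\end{aligned}
$$
The second formula shows that $U_n$ converges locally in $C^2$, up to $r=0$. At $r=0$ the limit is $c\tau+\eta\cdot A\eta$.

Let $L=2/\sqrt{c_0}$. For small $r_0$, the equation $U_n=1$ defines functions $\tau_n(r,\eta)$ on $[0,r_0]\times\{|\eta|\le L\}$ that converge in $C^2$. At $r=0$ their limit is $(1-\eta\cdot A\eta)/c$. After decreasing $r_0$, there is therefore $c_1>0$ with
$$
|\nabla_\eta\tau_n|\ge c_1\quad\text{wherever }|\tau_n|\le c_1. \tag{10}
$$
By (9), $\tau_n(r,\eta)\ge0$ implies $|\eta|\le L/2$. Define
$$
\Phi_n(r,\xi)=\int_{|\eta|<L}\Gamma(\tau_n(r,\eta),\xi-\eta)\,d\eta,
$$
and let $\Phi$ be the corresponding function for $u^\dagger$. Replacing the variable $t$ by $r=(M_n-u_n(t,y))^{1/2}$, and then setting $y=x_n+r\eta$, gives
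$$
V_n=-\int_0^{r_0}\frac d{dr}\big[g_n(r^2)\big]\,\Phi_n(r,\varrho_ne/r)\,dr. \tag{11}
$$

*Step 3. Kernel bounds.* We claim that $\Phi_n$ is continuous and that, uniformly in $n$,
$$
|\Phi_n|+|\partial_r\Phi_n|+|\nabla_\xi\Phi_n|\le
\begin{cases}C|\tau_n(r,\xi)|^{-1/2},&|\xi|\le L,\ \tau_n(r,\xi)\neq0,\\ C\exp(-|\xi|^2/C),&|\xi|\ge L.\end{cases} \tag{12}
$$
The second bound follows from $|\xi-\eta|\ge|\xi|/2$ and the boundedness of $\tau_n$.

For the first, put $D=|\xi-\eta|+\tau_n(r,\eta)^{1/2}$ on the set where $\tau_n(r,\eta)>0$. Then
$$
|\Gamma|\le CD^{-d},\qquad|\nabla\Gamma|\le CD^{-d-1},\qquad|\tau_n(r,\xi)|\le CD.
$$
By (10), near $\{\tau_n=0\}$ we may use $\tau_n$ and $d-1$ components of $\eta$ as local coordinates. Hence
$$
\int D^{-d-1/2}\,d\eta\le C+C\int_0^{c_1}\tau^{-3/4}\,d\tau\le C.
$$
This proves the bounds for $\Phi_n$ and $\nabla_\xi\Phi_n$. It also shows that the integrand of $\Phi_n$ is uniformly integrable, which gives continuity.

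For $\partial_r\Phi_n=\int\Gamma_\tau\,\partial_r\tau_n\,d\eta$, take a cutoff $\vartheta$ equal to $1$ near $0$ and supported in $[-c_1,c_1]$. The part with the factor $1-\vartheta(\tau_n)$ is bounded. The field $\beta=\vartheta(\tau_n)\,\partial_r\tau_n\nabla_\eta\tau_n/|\nabla_\eta\tau_n|^2$ is bounded in $C^1$, and
$$
\vartheta(\tau_n)\Gamma_\tau\,\partial_r\tau_n=\beta\cdot\nabla_\eta\big[\Gamma(\tau_n,\xi-\eta)\big]+\beta\cdot(\nabla\Gamma)(\tau_n,\xi-\eta).
$$
Integration by parts reduces the remaining part to the previous bounds. This proves (12).

Off the limiting surface $\{\lim_n\tau_n(r,\xi)=0\}$, the integrands avoid the singularity of $\Gamma$. The first derivatives of $\Phi_n$ therefore converge locally uniformly to those of $\Phi$ there.

*Step 4. Passage to the limit.* We have $r_n^2/\varrho_n^2\to a$ and $U_n(r,0,\varrho_ne/r)=r_n^2/r^2$. Since $\partial_\tau U_n$ is bounded,
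$$
|1-r_n^2/r^2|\le C|\tau_n(r,\varrho_ne/r)|\qquad\text{whenever }\varrho_n/r\le L.
$$
By (12), the function $r\mapsto\Phi_n(r,\varrho_ne/r)$ is absolutely continuous and vanishes as $r\to0$. We may thus integrate (11) by parts:
$$
V_n=\int_0^{r_0}g_n(r^2)\,(\partial_r\Phi_n)\Big(r,\frac{\varrho_ne}r\Big)dr-\int_0^{r_0}g_n(r^2)\,\frac{\varrho_n}{r^2}\,e\cdot\nabla_\xi\Phi_n\Big(r,\frac{\varrho_ne}r\Big)dr .
$$
In the first integral, the interval $(0,2r_n)$ contributes $O(r_n)$. Beyond it the kernel is bounded, and it converges pointwise to $\partial_r\Phi(r,0)$. The first integral therefore equals $\int_0^{r_0}g_n(r^2)\partial_r\Phi(r,0)\,dr+o(1)$, and we absorb it in $\ell_n+o(1)$.

In the second term, substitute $r=r_nz$. For $z\neq1$ the kernel, including its sign, converges to $\Psi'(z)$, where
$$
\Psi(z)=\Phi\big(0,e/(\sqrt a\,z)\big).
$$
By (12), it is dominated by the integrable function $C(1+z^2)^{-1}(1+|1-z^{-2}|^{-1/2})$. Since $|g_n|\le1$, the second term equals
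$$
\int_0^\infty g_n(r_n^2z^2)\Psi'(z)\,dz+o(1). \tag{13}
$$

*Step 5. The model kernel.* Let $x=e/\sqrt a$ and $\mu>0$. Undoing the scaling and evaluating a Gaussian integral, we obtain
$$
\begin{aligned}
\int_0^\infty \exp(-\mu\varsigma)\Psi(\sqrt\varsigma)\,d\varsigma
&=c\int_0^\infty\!\!\int_{\mathbb R^d}\Gamma(t,x-y)\exp\big(-\mu(ct+y\cdot Ay)\big)\,dy\,dt\\
&=\frac1\mu\int_0^\infty k(\tau)\exp\Big(-\frac{\mu}{1+4a\tau}\Big)d\tau .
\end{aligned}
$$
By uniqueness of the Laplace transform,
$$
\Psi(z)=\int_0^\infty k(\tau)\,1_{\{(1+4a\tau)^{-1}<z^2\}}\,d\tau .
$$
Thus $\Psi'(z)\,dz$ is the image of $k(\tau)\,d\tau$ under $\tau\mapsto(1+4a\tau)^{-1/2}$. Inserting this in (13), and using $\chi=1$ on $[0,r_n^2]$, completes the proof. ∎

A negative minimum is treated by applying the lemma to $-u_n$.

### 3.3 Verification of the tangential cone condition

We now turn (6) into an equation on $I$. To each level in $I$ we attach a short segment on which $u_n(T)$ is strictly monotone.

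- For a level in $(m,M)$, take a segment in the gradient direction through a point given by R.2.
- For an endpoint equal to $0$, take an inward normal segment from $\partial\Omega$.
- For $M>0$, take $\{x_n+\varrho e:0\le\varrho\le\varrho_0\}$, and proceed similarly for $m<0$.

Inverting $u_n(T)$ along these segments and using compactness, we obtain a finite relatively open cover $(J_i)$ of $I$ and continuous maps $\gamma_{n,i}:J_i\to\overline\Omega$ with
$$
u_n(T,\gamma_{n,i}(\sigma))=\iota_n(\sigma).
$$
Away from the nonzero endpoints of $I$, these maps are locally equi-Lipschitz and stay near regular points of $u^\dagger(T)$. Choose a subordinate smooth partition of unity $(\rho_i)$ such that the functions $\rho_+$ and $\rho_-$ attached to $M$ and $m$ equal $1$ near these endpoints. Set
$$
E_nv=\sum_i\rho_i\,(v\circ\gamma_{n,i}).
$$
Then (6) becomes
$$
h_n-E_nv_n(T)=E_n(-\Delta+q_n(T))p_n(T). \tag{14}
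$$
For the constant sequence $(u^\dagger,q^\dagger)$ we write $E$ for $E_n$, and define
$$
Bh=E(-\Delta+q^\dagger(T))\,p[u^\dagger,q^\dagger,h](T),\qquad h\in C^1(I).
$$

**Proposition 3 (Uniform observability).** *Assume R.1 and R.2.*

*i) $B$ extends to a Fredholm operator of index zero on $C(I)$, and $\mathcal N\subset\ker B$.*

*ii) If R.3 also holds, there is $C$ such that all admissible $(u,q)$ close to $(u^\dagger,q^\dagger)$ satisfy*
$$
\|h\|_{C(I(u))}\le C\,\|p[u,q,h](T)\|_{C^2(\overline\Omega)}\qquad\text{for all }h\in C^1(I(u)). \tag{15}
$$

*Proof.* Define
$$
(K_0h)(\sigma)=\rho_+(\sigma)\int_0^\infty k(\tau)\,h\Big(M-\frac{M-\sigma}{1+4a\tau}\Big)d\tau+(\text{the analogous term at }m),
$$
omitting the term of an endpoint equal to $0$. By (8), $\|K_0\|_{C(I)\to C(I)}<1$. We claim that
$$
f_n:=E_nv_n(T)-K_0h_n\quad\text{is precompact in }C(I). \tag{16}
$$
Away from the nonzero endpoints, $E_nv_n(T)$ is locally bounded and equicontinuous by Lemma 1. So is $K_0h_n$, because dilations act continuously on $L^1$.

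At $M>0$, Lemma 2 gives $f_n(\sigma_n)-\ell_n\to0$ for every sequence $\sigma_n\to M$ with $\sigma_n<M$. Here we use that $\iota_n$ is affine. Each $f_n$ is continuous, so also $f_n(M)-\ell_n\to0$. Hence $(f_n)$ is bounded and equicontinuous at $M$. The same holds at $m<0$, and the Arzelà–Ascoli theorem gives (16).

i) For the constant sequence, (14) and (16) show that $B-(1-K_0)$ extends to a compact operator. Since $1-K_0$ is invertible, $B$ is Fredholm of index zero.

By uniform approximation, Lemma 1 and (7) extend to $h\in C(I)$, and (6) then holds in the sense of distributions near regular points. If $h\in\mathcal N$, it follows that
$$
h(u^\dagger(T))=\dot p(T)\quad\text{near every regular point of }u^\dagger(T). \tag{17}
$$
Thus $Bh=0$ on $(m,M)$, and by continuity on $I$.

ii) If (15) fails, there are sequences as above with $\|h_n\|_{C(I)}=1$ and $p_n(T)\to0$ in $C^2$. By (14), $(1-K_0)h_n=f_n+o(1)$. By (16), a subsequence of $h_n$ converges uniformly to some $h$ of norm one. Then $\hat h_n(u_n)\to h(u^\dagger)$ uniformly, and F.1 gives $h\in\mathcal N$. This contradicts R.3. ∎

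**Theorem 4 (Tangential cone condition).** *Under Assumption R, there are $R_0,C_0>0$ such that all $\Pi,\hat\Pi\in B_{R_0}(\Pi_\dagger)$ satisfy*
$$
\|G(\Pi)-G(\hat\Pi)-G'(\Pi)(\Pi-\hat\Pi)\|_Y\le C_0\|\Pi-\hat\Pi\|_X\,\|G(\Pi)-G(\hat\Pi)\|_Y, \tag{18}
$$
$$
\|\Pi-\hat\Pi\|_{C(I(S(\Pi)))}\le C\,\|\Pi-\hat\Pi\|_X^{7/16}\,\|G(\Pi)-G(\hat\Pi)\|_Y^{9/16}. \tag{19}
$$
*In particular, (2) holds with $C_{tc}=2C_0R$ for every $R\le R_0$.*

*Proof.* We use the notation of (4).

*Step 1.* By (5), $(u,\hat q)$ is close to $(u^\dagger,q^\dagger)$ when $R_0$ is small. The sign required for admissibility follows from the gradient bound in (5) in the first alternative of R.1, and from the maximum principle in the second. Hence (15) applies. Interpolation gives
$$
\|h\|_{C(I(u))}\le C\|w(T)\|_{C^2}\le C\|w(T)\|_{L^2}^{9/16}\|w(T)\|_{C^{6,1/2}}^{7/16},
$$
because $(2+d/2)/(13/2+d/2)\le7/16$ for $d\le3$. Together with (5), this is (19).

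*Step 2.* The left-hand side of (18) is $\|W(T)\|_Y$, where $W=w-p[u,\Pi'(u),h]$ has zero initial and boundary values and solves
$$
\dot W-\Delta W+\Pi'(u)W=(\Pi'(u)-\hat q)\,w.
$$
Since $|\Pi'(u)-\hat q|\le|h'(u)|+C|w|$, F.1 and (5) give
$$
\|W(T)\|_Y\le C\|h\|_{C^1(I(u))}\|h\|_{C(I(u))}\le C\|h\|_X^{2/9}\|h\|_{C(I(u))}^{16/9}.
$$
The last step interpolates between $C$ and $C^{4,1/2}$ on $I(u)$, whose length is bounded below. Inserting (19) proves (18). ∎

**Remark 1 (An explicit experiment).** Let $\Omega=(0,\pi)$, $\Pi_\dagger=0$ and $u^\dagger=g(t)\sin x$, with $g$ smooth and $g,\dot g>0$ on $[0,T]$. Then Assumption R holds for every $T$.

Indeed, R.1 and R.2 are clear. Choose all segments in $[0,\pi/2]$. For odd $j$, the function $\sin^jx$ is a combination of $\sin x,\sin3x,\dots,\sin jx$ with nonzero top coefficient. Solving mode by mode shows that $B$ maps $\sigma^j$ to an odd polynomial of degree exactly $j$. The range of $B$ is closed, so it contains every continuous function vanishing at $0$. Moreover $(B1)(0)=1$. Thus $B$ is onto. Having index zero, it is injective, and R.3 follows.

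## 4 Failure without the range condition

We now perturb the law at a level that the final state does not reach. A rapidly oscillating perturbation is almost invisible to first order. To second order, it generates a non-oscillating source at the critical points of the state.

**Theorem 5 (Failure of the cone condition).** *Under Assumption N, there are $k_N\in C_c^\infty(\mathbb R)$ with $\|k_N\|_X\to0$, and nonzero $b_N\in Y$, such that uniformly for $|\lambda|\le1$*
$$
\begin{aligned}
G(\Pi_\dagger+\lambda k_N)-G(\Pi_\dagger)&=\lambda^2b_N+o(\|b_N\|_Y),\\
G'(\Pi_\dagger+\lambda k_N)k_N&=2\lambda b_N+o(\|b_N\|_Y).
\end{aligned} \tag{20}
$$
*Consequently, (2) fails for every $R>0$ and every $C_{tc}<\infty$. Its restriction to $\hat\Pi=\Pi_\dagger$ fails for every $R>0$ and every $C_{tc}<1$.*

*Proof.* Write $u=u^\dagger$. By symmetry, assume $\sigma_0>\max u(T)\ge0$. The level set $\Sigma=\{u=\sigma_0\}$ is a compact subset of $[0,T)\times\Omega$, where $u$ is smooth. At the last time $t_0$ that $\Sigma$ meets, $\sigma_0$ is the maximum of $u(t_0)$. Hence $Z$ contains a point $(t_0,x_0)$, and $0<t_0<T$.

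By N.1 and a partition of unity, there is a smooth vector field $V=\alpha\partial_t+\beta\cdot\nabla$, compactly supported in $[0,T)\times\Omega$, with
$$
Vu=1\text{ near }\Sigma,\qquad\alpha=0\text{ near }t=0,\qquad\alpha=1/\dot u\text{ near }Z.
$$
Integration by parts with $V$ produces no boundary terms.

Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For large $N$, set
$$
g(\sigma)=-N^{-2}\chi\big(N^{2/3}(\sigma-\sigma_0)\big)\cos\big(N(\sigma-\sigma_0)\big),\qquad h=g'',\qquad p=p[u,q^\dagger,h].
$$
Below, $\|\cdot\|$ is the $L^2(Q)$ norm, $\|\cdot\|_1$ is the $L^2(0,T;H^1)$ norm, and $\Lambda_N=\|\dot p\|^2$. By N.1, $\sigma_0$ is a regular value of both $u$ and $u_0$. Therefore
$$
\|g(u)\|+\|g'(u)\|+\|g(u_0)\|_{H^1(\Omega)}\le CN^{-4/3}. \tag{21}
$$

For $y\in Y$, let $z$ solve the adjoint equation $\mathcal L^*z=0$ with $z(T)=y$. On compact subsets of $[0,T)\times\Omega$, every derivative of $z$ is $O(\|y\|_Y)$. Thus $z(t,x)=(\kappa(t,x),y)_Y$ with a continuous $Y$-valued function $\kappa$. This is the Green function of $\mathcal L$, and $\kappa(t,x)>0$ in $\Omega$.

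*Step 1. The linear response is negligible.* We have $(p(T),y)_Y=\iint zh(u)$ and $h(\sigma)=\operatorname{Re}(a_N(\sigma)e^{iN\sigma})$, where $|a_N^{(j)}|\le C_jN^{2j/3}$. Near $\Sigma$, $Ve^{iNu}=iNe^{iNu}$. Each integration by parts gains a factor $N^{-1/3}$, so
$$
\|p(T)\|_Y=O(N^{-j})\quad\text{for every }j. \tag{22}
$$

*Step 2. A lower bound.* For $\psi\in C_c^\infty(\mathbb R^{1+d})$, put $\psi_N=\psi(N(t-t_0),\sqrt N(x-x_0))$. Testing $\mathcal Lp=h(u)$ with $N^{-1}\dot\psi_N$ gives
$$
\iint h(u)N^{-1}\dot\psi_N=\iint(\dot p+q^\dagger p)N^{-1}\dot\psi_N+\iint\dot p\,N^{-1}\Delta\psi_N .
$$
Since $\|p\|\le T\|\dot p\|$, the right-hand side is $O(\|\dot p\|N^{-(d+2)/4})$. The left-hand side equals
$$
N^{-(d+2)/2}\Big(\iint\cos\big(\dot u(t_0,x_0)\tau+\tfrac12\xi\cdot D^2u(t_0,x_0)\xi\big)\,\partial_\tau\psi\,d\xi\,d\tau+o(1)\Big).
$$
As $\dot u(t_0,x_0)\ne0$, this integral is nonzero for some $\psi$. Using $d\le3$, we find
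$$
\Lambda_N\ge N^{-5/2}/C,\qquad\text{and hence}\qquad N^{-4/3}=o(\Lambda_N^{1/2}). \tag{23}
$$

*Step 3. Concentration on $Z$.* Test the equation with $e^{-\mu t}p$ for a fixed large $\mu$, write $h(u)=V[g'(u)]$, and integrate by parts. By (21),
$$
\|p\|_1^2\le CN^{-4/3}(\|\dot p\|+\|p\|_1).
$$
With (23), this gives
$$
\|p\|_1^2=o(\Lambda_N). \tag{24}
$$
Let $\zeta\in C^\infty(\overline Q)$ vanish near $Z$. For large $N$, the function $P=-\zeta g(u)/|\nabla u|^2$ is well defined and smooth, and
$$
|\mathcal L(\zeta p-P)|\le C\big(|p|+|\nabla p|+|g(u)|+|g'(u)|\big).
$$
By (21), $\|P(0)\|_{H^1}+\|\dot P\|\le CN^{-4/3}$. The $L^2$ estimate for the time derivative now yields $\|\zeta\dot p\|^2=o(\Lambda_N)$. Along a subsequence, the measures $\dot p^2\,dt\,dx/\Lambda_N$ therefore converge weakly to a probability measure $\nu$ supported in $Z$.

*Step 4. The quadratic response.* The coefficient of $\varepsilon^2$ in the expansion of $S(\Pi_\dagger+\varepsilon h)$ is the solution $r_N$ of
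$$
\mathcal Lr_N=h'(u)p-\tfrac12\Pi_\dagger''(u)p^2
$$
with zero initial and boundary values. Let $\|y\|_Y\le1$. The second source term contributes $O(\|p\|_1^2)$ to $(r_N(T),y)_Y$, since $H^1\hookrightarrow L^4$. For the first, use $h'(u)=V[h(u)]$ and $h(u)=\mathcal Lp$:
$$
\begin{aligned}
\iint zh'(u)p&=-\iint(\dot p-\Delta p+q^\dagger p)\big(z\alpha\dot p+z\beta\cdot\nabla p+p\operatorname{div}_{t,x}(zV)\big)\\
&=-\iint z\alpha\,\dot p^2+O\big(\|p\|_1^2+\|p\|_1\|\dot p\|\big).
\end{aligned}
$$
In the second line, the terms containing $\Delta p$ were integrated by parts. The two that involve derivatives of $p$ in both factors are
$$
\begin{aligned}
\iint z\alpha\,\dot p\,\Delta p&=\iint\Big(\tfrac12\partial_t(z\alpha)|\nabla p|^2-\dot p\,\nabla(z\alpha)\cdot\nabla p\Big),\\
\iint(z\beta\cdot\nabla p)\Delta p&=\iint\Big(\tfrac12\nabla\cdot(z\beta)|\nabla p|^2-\sum_{i,j}\partial_i(z\beta_j)\,\partial_ip\,\partial_jp\Big).
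\end{aligned}
$$
All errors are uniform in $y$. By Step 3,
$$
\frac{r_N(T)}{\Lambda_N}\to b:=-\int_Z\frac{\kappa}{\dot u}\,d\nu\qquad\text{in }Y. \tag{25}
$$

We claim that $b\ne0$. If $\dot u$ has one sign on $Z$, this follows from $\kappa>0$. If $Z$ is finite, $b$ is the final value of a solution driven by a nontrivial finite combination of Dirac masses. Let $t_*$ be the last time carrying a nonzero mass. If $b=0$, the solution vanishes on $(t_*,T]$ by F.4. But its distributional limit as $t\downarrow t_*$ is a continuous function plus a nontrivial combination of Dirac masses, which is not zero.

*Step 5. Conclusion.* We have $\|h\|_X\le CN^s$. Put $\varepsilon=N^{-3s-3}$, $k_N=\varepsilon h$ and $b_N=\varepsilon^2r_N(T)$. By (23) and (25), $\|b_N\|_Y\ge\varepsilon^2N^{-5/2}/C$. The cubic Taylor remainder is $O(\|k_N\|_X^3)=O(\varepsilon^2N^{-3})$, and the linear term is negligible by (22). This proves (20).

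For the pair $\Pi_\dagger\pm k_N$, the data difference is $o(\|b_N\|_Y)$, whereas the linearization error has norm $(4+o(1))\|b_N\|_Y$. For the pair $\Pi_\dagger+k_N,\ \Pi_\dagger$, both have norm $(1+o(1))\|b_N\|_Y$. The remaining assertions follow. ∎

The main use of the cone condition is to make the iteration error decrease. This property can fail as well.

**Corollary 6 (Loss of Fejér monotonicity).** *Suppose that $u^\dagger$ attains its maximum only at a point $(0,x_0)$, and that $\dot u^\dagger(0,x_0)<0$. Then every ball around $\Pi_\dagger$ contains a law $\Pi$ with*
$$
\big(G(\Pi)-G(\Pi_\dagger),\,G'(\Pi)(\Pi-\Pi_\dagger)\big)_Y<0.
$$
*With exact data and any positive step size, the Landweber step from $\Pi$ strictly increases the distance to $\Pi_\dagger$.*

*Proof.* Assumption N holds for almost every $\sigma_0<M$ close to $M$, with $\dot u^\dagger<0$ on $Z$. By (25), $e_1=b/\|b\|_Y$ approaches the direction of $\kappa(0,x_0)$ as $\sigma_0\to M$.

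Take $0\le f\in C_c^\infty(\mathbb R)$ with $f(M)>0$. The unit vector $e_2$ in the direction of $-G'(\Pi_\dagger)f=\iint f(u^\dagger)\kappa$ has the same limit as the support of $f$ shrinks to $M$. Fix $\sigma_0$ and $f$ such that $(e_1,e_2)_Y>17/18$, and put
$$
\Pi=\Pi_\dagger+k_N+\frac{3\|b_N\|_Y}{2\|G'(\Pi_\dagger)f\|_Y}\,f .
$$
By (20) and the Lipschitz continuity of $G'$, the inner product in the statement, divided by $\|b_N\|_Y^2$, converges to
$$
\big(e_1-\tfrac32e_2,\ 2e_1-\tfrac32e_2\big)_Y=\tfrac{17}4-\tfrac92(e_1,e_2)_Y<0 .
$$
The last assertion follows by expanding the squared distance after the step. ∎

**Remark 2.** The Fisher, Lane–Emden and ZFK laws of [1, Section 4.4] vanish at $0$ and are nonnegative on $[0,1]$. For $\Omega=(0,1)$, $\phi=0$ and $u_0=\sin\pi x$, comparison gives $0\le u^\dagger\le e^{-\pi^2t}\sin\pi x$. Corollary 6 thus applies to all three laws, for every $T>0$.

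## 5 The generic alternative

Fix $\Pi_\dagger$, $\Omega$ and $T$. Experiments with a smooth solution are parametrized by their true states,
$$
\mathcal S=\{u\in C^\infty(\overline Q):u|_{[0,T]\times\partial\Omega}=0\},\qquad u_0=u(0),\quad\phi=\dot u-\Delta u+\Pi_\dagger(u).
$$
We equip $\mathcal S$ with the $C^\infty$ topology. In this section, R.1 is understood with its first alternative at a zero endpoint. It is then an open condition in $\mathcal S$.

**Lemma 7 (Generic injectivity).** *Every $u\in\mathcal S$ satisfying R.1 and R.2 is a limit of states satisfying R.1–R.3.*

*Proof.* Consider the perturbations of $u$ by functions in $C_c^\infty(Q')$ that lie in a given small open neighborhood of $u$. They satisfy R.1 and R.2 with the same $I$ and $E$. By Proposition 3, their spaces $\mathcal N$ are finite-dimensional. Choose one for which the dimension is minimal, and call it $u=u^\dagger$ again. Suppose that $0\ne h\in\mathcal N$, and let $p=p[u,q^\dagger,h]$.

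*Step 1.* By (17), Lemma 1 and R.2, $h$ is locally Hölder continuous in $(m,M)$. The last part of F.3, applied to (7), then gives $h\in C^1(m,M)$. By the maximum principle, $h$ is not constant. Since $p(T)=0$, the function
$$
f=h'(u)-\Pi_\dagger''(u)p
$$
is continuous and nonzero near some point $(T,x^*)$ with $\nabla u(T,x^*)\ne0$. Choose an open cylinder $O\Subset Q'$ near this point, with $f\ne0$ and $\nabla u\ne0$ on $\overline O$.

*Step 2.* For $\psi\in C_c^\infty(O)$ and small $\lambda$, put $u_\lambda=u+\lambda\psi$, $q_\lambda=\Pi_\dagger'(u_\lambda)$ and $p_\lambda^g=p[u_\lambda,q_\lambda,g]$. Let $B_\lambda$ and $\mathcal N_\lambda$ be the objects associated with $u_\lambda$. Define maps into $C(I)\times C(\overline\Omega)$ by
$$
\mathcal A_\lambda g=(B_\lambda g,\ p_\lambda^g(T)),\quad g\in C(I),\qquad\quad
\mathcal Dv=(E(-\Delta+q^\dagger(T))v,\ v),\quad v\in C^2(\overline\Omega).
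$$
By Proposition 3, $\ker\mathcal A_\lambda=\mathcal N_\lambda$, and $\mathcal A_0$ has closed range. With $\beta_\mu=\psi\nabla u_\mu/|\nabla u_\mu|^2$, we have
$$
\mathcal L(p^g_\lambda-p^g_0)=\int_0^\lambda\big[\nabla\cdot(g(u_\mu)\beta_\mu)-g(u_\mu)\nabla\cdot\beta_\mu\big]d\mu-(q_\lambda-q^\dagger)p^g_\lambda . \tag{26}
$$
This holds for $g\in C^1(I)$, and by density for $g\in C(I)$. The source is supported in $\overline O$, away from $t=T$, and its $L^2(0,T;H^{-1})$ norm is $O(\lambda)\|g\|_{C(I)}$. Since $(\mathcal A_\lambda-\mathcal A_0)g=\mathcal D(p_\lambda^g-p_0^g)(T)$, parabolic smoothing gives $\|\mathcal A_\lambda-\mathcal A_0\|=O(\lambda)$.

Let $P$ be a bounded projection onto $\mathcal N_0$. For $g\in\mathcal N_\lambda$,
$$
\|g-Pg\|\le C\|\mathcal A_0g\|\le C|\lambda|\,\|g\|.
$$
Hence $P:\mathcal N_\lambda\to\mathcal N_0$ is injective. By minimality of the dimension it is bijective, so there are $h_\lambda\in\mathcal N_\lambda$ with $h_\lambda\to h$. Now
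$$
\lambda^{-1}(\mathcal A_\lambda-\mathcal A_0)h_\lambda=-\lambda^{-1}\mathcal A_0h_\lambda\in\operatorname{ran}\mathcal A_0.
$$
Letting $\lambda\to0$ and using (26), we obtain
$$
\mathcal Dr(T)\in\operatorname{ran}\mathcal A_0,\qquad\text{where }\mathcal Lr=\psi f,\quad r(0)=0,\quad r|_{\partial\Omega}=0. \tag{27}
$$

*Step 3.* Let $T'<T$ be later than $\overline O$. As $\psi$ varies, the values $r(T')$ are dense in $L^2(\Omega)$. Indeed, an adjoint solution whose value at $T'$ annihilates them vanishes on $O$, and hence everywhere by F.4.

The evolution operator $\mathcal U(T,T')$ of $\mathcal L$ is bounded from $L^2$ to $C^2$. For $v\in C_c^\infty(\Omega)$, we have $\mathcal U(T,T')v\to v$ in $C^2$ as $T'\uparrow T$. Thus (27) implies $\mathcal Dv\in\operatorname{ran}\mathcal A_0$ for all such $v$.

The segments defining $E$ miss a nonempty open subset of $\Omega$, since only one of them approaches a given extremal point, and from one side only. For $v$ supported in this set, $\mathcal Dv=(0,v)$. Hence $\ker B_0$ is infinite-dimensional, contradicting Proposition 3. ∎

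**Theorem 8 (Generic alternative).** *For every smooth $\Pi_\dagger\in X$ and every $T>0$, there are nonempty open sets $\mathcal S_+,\mathcal S_-\subset\mathcal S$ with dense union such that:*

*i) for $u^\dagger\in\mathcal S_+$, the range condition (3) holds, and so do (18) and (19) on some ball around $\Pi_\dagger$;*

*ii) for $u^\dagger\in\mathcal S_-$, the range condition fails, and (2) fails for every radius and every finite constant.*

*Proof.* The set $\mathcal F$ of states violating (3) is open and nonempty.

*Step 1.* Let $\mathcal S_-$ consist of the states with a level $\sigma_0\in u(\overline Q)\setminus u(T,\overline\Omega)$ such that $Z$ avoids $\{t=0\}$ and $\dot u\det D^2u\neq0$ on $Z$. The last condition says that the zeros of $(u-\sigma_0,\nabla u)$ are nondegenerate. Thus $\mathcal S_-$ is open, $Z$ is finite, and Theorem 5 applies.

Given $u\in\mathcal F$, choose $\sigma_0$ in the interior of $u(\overline Q)\setminus u(T,\overline\Omega)$. Add $\chi(x)(\alpha+\beta\cdot x)$ to $u$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ near the spatial projection of the level set. By the parametric Sard theorem, for almost every small $(\alpha,\beta)\in\mathbb R^{1+d}$, zero is a regular value of the perturbed map $(u-\sigma_0,\nabla u)$ and of its restriction to $t=0$. For dimensional reasons, the restriction then has no zeros. Hence $\mathcal S_-$ is dense in $\mathcal F$.

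*Step 2.* Let $u\in\mathcal S\setminus\overline{\mathcal F}$, so that all small perturbations of $u$ satisfy (3). If $u$ does not change sign, add a small multiple of the first Dirichlet eigenfunction with the same sign. Then $|u|\ge\gamma\operatorname{dist}(\cdot,\partial\Omega)$ for some $\gamma>0$.

If $M>0$, it is attained at some point $(T,x_+)$. Add a small nonnegative bump with a unique maximum at that point, and with positive time derivative and negative definite Hessian there. Treat $m<0$ likewise. Now R.1 holds.

Choose a connected open set $\Omega'\Subset\Omega$ containing the nonzero extremal points. In the one-signed case, let it contain all critical points of $u(T)$. Adding $\chi(x)\beta\cdot x$, with $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega'$ and a small generic $\beta$, makes $u(T)$ a Morse function on $\Omega'$. In the one-signed case it is then Morse on $\Omega$.

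A Morse function that changes sign on a connected open set has a regular zero. Otherwise all its zeros would be isolated, hence strict local extrema, and no sign change could occur. Applying this to $u(T)-\sigma$ gives R.2. By Lemma 7, states satisfying R.1–R.3 are dense in $\mathcal S\setminus\overline{\mathcal F}$.

*Step 3.* The proof of Theorem 4 uses only R.1 and the validity of (15) near $(u^\dagger,q^\dagger)$. Both persist on an open neighborhood of each state satisfying R.1–R.3. Let $\mathcal S_+$ be the union of these neighborhoods. By Steps 1 and 2, $\mathcal S_+\cup\mathcal S_-$ is dense.

Finally, $(1+t)\psi(x)$ satisfies R.1 whenever $\psi\in C_c^\infty(\Omega)$ changes sign and has a unique nondegenerate maximum and minimum. Such a state lies outside $\overline{\mathcal F}$, so $\mathcal S_+$ is nonempty. ∎

## 6 Application to sequential bi-level inversion

As in [1], let $\mathcal V=L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$, and consider the residual map
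$$
F_\Pi:\mathcal V\to L^2(0,T;H^{-1})\times L^2(\Omega),\qquad F_\Pi(u)=(\dot u-\Delta u+\Pi(u)-\phi,\ u(0)-u_0).
$$
Let $\|y^\delta-G(\Pi_\dagger)\|_Y\le\delta$ with $0<\delta\le1$. We study the terminal time algorithm of [1], with step sizes $\omega,\omega'$ and computable stopping rules.

**Algorithm 1.** Choose $\Pi^0$ and set $u^{-1}=0$. For $j=0,1,\dots$:

- {Lower level} Starting from $u^{j-1}$, repeat $u\leftarrow u-\omega'F_{\Pi^j}'(u)^*F_{\Pi^j}(u)$ while $\|F_{\Pi^j}(u)\|>\delta$. Call the result $u^j$.
- {Upper level} Put $\rho^j=u^j(T)-y^\delta$. If $\|\rho^j\|_Y\le\tau_*\delta$, stop and set $j^*=j$. Otherwise set
$$
\Pi^{j+1}=\Pi^j-\omega D_j^*\rho^j,\qquad D_jh:=-p[u^j,(\Pi^j)'(u^j),h](T).
$$

**Theorem 9 (Convergence rate).** *Let $\Pi_\dagger\in X$, and suppose that (18) and (19) hold on $B_R(\Pi_\dagger)$ with $C_0R\le1/4$. This is the case for small $R$ in the settings of Theorems 4 and 8 i). Fix $\omega,\omega'$ sufficiently small and $\tau_*$ sufficiently large, independently of $\delta$. Then, for every $\Pi^0\in B_R(\Pi_\dagger)$, Algorithm 1 stops after $O(\delta^{-2})$ steps on both levels together, and*
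$$
\|\Pi^{j^*}-\Pi_\dagger\|_{C(I)}\le C\delta^{9/16}.
$$

*Proof.* We argue by induction, assuming that $\Pi^0,\dots,\Pi^j\in B_R(\Pi_\dagger)$.

*Step 1. Lower level.* For $\Pi$ in this ball, the operators $F_\Pi'(u)$ and their inverses are uniformly bounded, by the energy estimate for linear parabolic equations. They are also Lipschitz in $u$, because $d\le3$ gives
$$
\|(\Pi'(u)-\Pi'(\hat u))v\|_{L^2(H^{-1})}\le C\|u-\hat u\|_{L^\infty(L^2)}\|v\|_{L^2(L^3)}.
$$
One step therefore maps a residual of norm $\epsilon$ to one of norm at most $(1-c\omega'+C\omega'^2\epsilon)\epsilon$. The starting residuals are uniformly bounded. For $j\ge1$, they are at most
$$
\delta+C\|\Pi^j-\Pi^{j-1}\|_X\le\delta+C\|\rho^{j-1}\|_Y.
$$
For small $\omega'$ the residual thus decays geometrically. The lower level takes $O(1+|\log\delta|)$ steps for $j=0$. For $j\ge1$ it takes at most $C\|\rho^{j-1}\|_Y^2/\delta^2$ steps, since $\|\rho^{j-1}\|_Y>\tau_*\delta$. Energy estimates then give
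$$
\|u^j-S(\Pi^j)\|_{C([0,T];L^2)}\le C\delta,\qquad\|D_j-G'(\Pi^j)\|_{X\to Y}\le C\delta. \tag{28}
$$

*Step 2. Upper level.* We follow the monotonicity argument of [3]. Let $e^j=\Pi^j-\Pi_\dagger$. By (18) and (28),
$$
\|D_je^j-\rho^j\|_Y\le\tfrac14\|\rho^j\|_Y+C_1\delta.
$$
The $D_j$ are uniformly bounded. Take $\tau_*\ge4C_1$ and $\omega\|D_j\|^2\le1/2$. Before stopping,
$$
\|e^{j+1}\|_X^2-\|e^j\|_X^2=-2\omega(\rho^j,D_je^j)_Y+\omega^2\|D_j^*\rho^j\|_X^2\le-\tfrac\omega2\|\rho^j\|_Y^2.
$$
This closes the induction and gives $\sum_{j<j^*}\|\rho^j\|_Y^2\le2R^2/\omega$. The bound on the number of steps follows. At the stopping index, (28) gives $\|G(\Pi^{j^*})-G(\Pi_\dagger)\|_Y\le C\delta$, and (19) yields the rate. ∎

The radius in Theorem 9 is not explicit. However, the experiment can be chosen to make it as large as desired.

**Corollary 10 (Convergence on a prescribed ball).** *Let $R>0$ and a compact interval $J$ be given. For all sufficiently small $\ell>0$, there is an experiment on $(0,\ell^2T)\times\ell\Omega$ with the following property. For every $\Pi_\dagger\in B_R(0)$ and every initial guess $\Pi^0\in B_R(0)$, Algorithm 1, with suitable fixed parameters, satisfies*
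$$
\|\Pi^{j^*}-\Pi_\dagger\|_{C(J)}\le C\delta^{9/16}.
$$

*Proof.* The proof of Theorem 8 provides data $(u_0,\phi)$ on $Q$ that satisfy Assumption R for the zero law, with $J$ in the interior of the range. Theorem 4 gives (18) and (19) on some ball $B_{R_0}(0)$.

On the scaled cylinder, use the data $u_0(x/\ell)$ and $\ell^{-2}\phi(t/\ell^2,x/\ell)$. The corresponding forward map satisfies
$$
G_\ell(\Pi)(\ell x)=G(\ell^2\Pi)(x).
$$
If $3R\ell^2\le R_0$, then $G_\ell$ satisfies (19) on $B_{3R}(0)$, and it satisfies (18) there with constant $C_0\ell^2$. For small $\ell$, we have $2RC_0\ell^2\le1/4$, and by (5) the state of every law in $B_R(0)$ covers $J$. Theorem 9 now applies on $B_{2R}(\Pi_\dagger)\subset B_{3R}(0)$. ∎

## 7 Outlook

For generic smooth experiments, the tangential cone condition with final time data is equivalent to the range condition. In practical terms, the state should be recorded while its extreme values are still moving outward. Several questions remain.

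- The assumption $s\ge6$ is used for the interpolation in Theorem 4. We do not know the smallest admissible $s$. The counterexamples of Section 4 are small in every weaker Sobolev norm as well.
- Theorem 8 leaves out a nowhere dense set of experiments. In particular, we do not know whether R.3 is necessary for (2), or whether N.2 can be dropped.
- Lemma 2 uses the Gaussian kernel. Variable diffusivity and fractional time derivatives would need a different argument or a different model operator.
- Corollary 6 rules out monotone convergence, but not convergence itself. The long-term behavior of the iteration without the range condition remains open.
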